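# DEPTH-3 VERSUS DEPTH-4 SEPARATION FOR SIGMOIDAL NEURAL NETWORKS WITH BOUNDED WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deshpande, Goyal and Karmalkar separated depth 2 from depth 3 for sigmoidal networks with bounded weights, under input densities that are nearly uniform along line segments. We move this separation up by one layer and remove the regularity assumption. Fix any polynomial weight bound and any density on the unit ball of $\mathbb R^d$ that is at most $d^{O(d)}$. We give a depth-4 sigmoidal network of polynomial width, with all weight vectors of norm at most 1, on which every depth-3 network with the given weight bound and width $d^{O(d)}$ has squared error at least $1/2-o(1)$. The zero function attains this error.

The same method handles singular distributions on curved $k$-dimensional manifolds with low-degree rational parametrizations. There it also separates depth 3 from depth-2 networks of width $d^k$ with arbitrary weights and activations.

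## 1 INTRODUCTION

A depth separation is a function that a small network approximates well and that every shallower network of moderate size approximates badly. Such a result is more informative when it applies to many input distributions, and when the shallower networks are themselves powerful. This paper makes progress on both counts.

Eldan & Shamir (2016) and Daniely (2017) proved exponential separations between depths 2 and 3, each for one distribution. Safran et al. (2025) did so with constant Lipschitz parameter and accuracy, and Bortolotto et al. (2026) treated Gaussian inputs. The last three results bound the weights. Zhu & Ren (2027) allow arbitrary weights and activations under the uniform distribution on a cube, and report an earlier bound of this kind on a ball.

Deshpande et al. (2018) obtained a separation for a whole class of distributions on the unit ball $\mathbb B^d$. Their Theorem 1 makes the following assumption on the density $\mu$.

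**(U)** There is a set $C$ whose $r$-interior $C'=\{\mathbf x:\mathbb B(\mathbf x,r)\subseteq C\}$ has mass at least $\gamma$. On each segment in $C$ of length at least $r$, the induced density is between $\alpha$ and $\beta$ times uniform.

They conclude that a depth-2 sigmoidal network of width $n$ with weights at most $B$ cannot approximate $\sin(\pi N\|\mathbf x\|^2)$ to squared error $\delta\ll\alpha\gamma/3\beta$, once $N\gg(B/r^2)\log(nB^2/\delta)$.

Less is known about lower bounds against depth 3. Safran (2026) proved an exponential hierarchy between consecutive depths of ReLU networks with unrestricted weights. His distributions live at exponential radius, so the targets become exponentially steep when rescaled to the unit ball. Further work is discussed in Appendix E.

The argument of Deshpande et al. stops at depth 2. It replaces the whole network by a polynomial of low degree. A depth-3 network of exponential width can oscillate exponentially often along a line, even with weights at most 1, so no such replacement exists.

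## 2 OUR RESULTS

We prove an exponential lower bound against **depth-3** networks with bounded weights (Theorem 1). The target is a periodic version of $\sin(\pi N\|\mathbf x\|^2)$. It has a polynomial Lipschitz constant, and a depth-4 network of polynomial width with weights at most 1 approximates it. The input density needs only an upper bound, which may be as large as $d^{O(d)}$. We know of no earlier exponential separation of depths 3 and 4 with a polynomially Lipschitz target on the unit ball, even for the uniform distribution.

A second result (Theorem 6) uses one explicit target for a whole class of distributions. Such classes cover condition (U), the sphere, and the outputs of well-conditioned polynomial generators. This theorem also applies to depth-2 networks with **no restriction on weights or activations**. In particular, depth 3 is superpolynomially more efficient than depth 2 on such curved manifolds whenever their dimension tends to infinity, however slowly.

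Both results come from a lower bound for sums $\sum_i g_i(q_i(\mathbf x))$, where the $q_i$ are polynomials of degree $\mathrm{poly}(d)$ and the $g_i$ are arbitrary. We turn the shifted partial derivatives of Kayal (2012), a method for exact representations, into an $L_2$ estimate. To pass from rank to correlation we use a tensor product of matrix-valued test functions, as Zhu & Ren (2027) do for linear $q_i$. The new ingredient is a test matrix adapted to a target that oscillates on two scales.

## 3 $L_2$-SEPARATION OF DEPTH-3 VS. DEPTH-4 FOR GENERAL INPUT DISTRIBUTIONS

Let $\sigma(t)=1/(1+e^{-t})$. Depth counts the hidden layers and the affine output. Write $\mathcal N_B$ for the set of depth-2 networks
$$f(\mathbf x)=a_0+\sum_{j\ge1}a_j\,\sigma(\langle\mathbf w_j,\mathbf x\rangle+b_j),\qquad \|\mathbf w_j\|\le B,\quad\sum_{j\ge1}|a_j|\le2^B,$$
with any width and any biases. In a depth-3 network, functions of this form are the inputs to the second hidden layer.

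Let $\{t\}\in[-1/2,1/2)$ denote $t$ minus the nearest integer. For a positive integer $H$ and an integer vector $\theta$, put
$$G_\theta(\mathbf x)=\sin\Big(\pi H^{17}\sum_j\theta_j\{H^8x_j\}^2\Big).$$

**Theorem 1.** *Let $d\ge3$ and $B\ge2$ be integers. There are integers $s\le H\le(dB)^{O(1)}$ with the following property. Let $\mu$ be any probability density on $\mathbb B^d$, and let $\gamma$ be the mass of $\{\mathbf x:\mu(\mathbf x)\le B^d\}$. Then for all but a fraction $B^{-d}$ of the vectors $\theta\in\{1,\dots,s\}^d$,*
$$\int_{\mathbb B^d}(G_\theta(\mathbf x)-F(\mathbf x))^2\,\mu(\mathbf x)\,d\mathbf x\ \ge\ \frac\gamma2-6B^{-d}$$
*holds for every $F\in\mathcal N_B$ and for every depth-3 network*
$$F=\sum_ic_i\,g_i(f_i),\qquad f_i\in\mathcal N_B,\qquad\sum_i|c_i|\le B^d,$$
*whose activations $g_i:\mathbb R\to[-1,1]$ are 1-Lipschitz (for example, sigmoids or constants).*

*On the other hand, each $G_\theta$ is uniformly within $\delta$ on $\mathbb B^d$ of a depth-4 sigmoidal network of width $\mathrm{poly}(d,B,1/\delta)$. This network has no biases, and every neuron has a weight vector of Euclidean norm at most 1.*

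Taking $B=d^{c+2}$ and $\delta=1/d$ gives the separation.

**Corollary 2.** *Fix an integer $c\ge1$. For every density $\mu\le d^{cd}$ on $\mathbb B^d$ there is a depth-4 sigmoidal network $G$ of width $d^{O(c)}$, with weight vectors of norm at most 1, such that the following holds as $d\to\infty$. Every depth-3 sigmoidal network $F$ of width at most $d^{cd}$, with weights and biases bounded by $d^c$, satisfies $\int(G-F)^2\mu\ge1/2-o(1)$.*

To compare with condition (U), take $\mathbf x\in C'$. Any two points of $\mathbb B(\mathbf x,r/2)$ lie on a chord of $\mathbb B(\mathbf x,r)$ of length at least $r$. Hence
$$\mu(\mathbf y)\le(\beta/\alpha)\,\mu(\mathbf y')\qquad\text{for all }\mathbf y,\mathbf y'\in\mathbb B(\mathbf x,r/2).\tag{1}$$
This ball contains a cube of side $r/\sqrt d$, so $\mu\le(\beta/\alpha)(\sqrt d/r)^d$ on $C'$. Theorem 1 therefore covers (U) once $B\ge(\beta/\alpha)^{1/d}\sqrt d/r$. It also raises the error threshold from $\alpha\gamma/3\beta$ to $\gamma/2-o(1)$.

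**Remark.** In this generality the target must depend on $\mu$. Any fixed function with values in $[-1,1]$ is within $1/20$ of a constant on a twentieth of the ball, and $\mu$ could be uniform there. Under (U), a single target suffices by Theorem 6.

**Remark.** As in Deshpande et al. (2018), the weight bound is fixed before the target is chosen. The depth-4 network obeys that bound too. We do not obtain one target that is hard for depth 3 under all polynomial weight bounds at once: $G_\theta$ has depth-3 approximations with larger polynomial weights. The depth-2 lower bound in Theorem 6(b) has no such qualification. We have not optimized the degrees of the polynomials.

The proof has four ingredients. (i) Proposition 3 replaces each $f_i$ by a polynomial of low degree. (ii) Proposition 5 bounds, under the uniform distribution, the correlation of oscillating products with arbitrary functions of such polynomials. (iii) A second moment over $\theta$ transfers the bound to $\mu$. (iv) Proposition 4 builds the depth-4 network.

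## REFERENCES

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

C. Bortolotto, F. Ganacim, and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.

A. Daniely. Depth separation for neural networks. In *COLT*, 2017.

A. Deshpande, N. Goyal, and S. Karmalkar. Depth separation and weight-width trade-offs for sigmoidal neural networks. 2018.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

N. Kayal. An exponential lower bound for the sum of powers of bounded degree polynomials. ECCC TR12-081, 2012.

J. Li, D. Reichman, R. Williams, and T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

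I. Safran, D. Reichman, and P. Valiant. Depth separations in neural networks: Separating the dimension from the accuracy. In *COLT*, 2025.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 40(6), 2011.

M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. arXiv:2006.00625, 2020.

L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna. Depth separation beyond radial functions. *JMLR*, 23(122), 2022.

A. G. Vitushkin and G. M. Henkin. Linear superpositions of functions. *Russian Math. Surveys*, 22(1), 1967.

Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2027.

## A PROOF OF THEOREM 1

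From now on, $C_0,C_1,C_2$ and the constants in $O(\cdot)$ are absolute. For an integer $t$ and an integer vector $\tau$, write
$$e_t(y)=\exp\big(i\pi tH^{17}\{H^8y\}^2\big),\qquad E_\tau(\mathbf y)=\prod_je_{\tau_j}(y_j).$$
Then $G_\theta=\operatorname{Im}E_\theta$ and $G_\theta^2=\frac12-\frac12\operatorname{Re}E_{2\theta}$. The propositions used below are stated in Appendix B.

*Proof.* The depth-4 network is given by Proposition 4. For the lower bound set
$$D=\lceil2B\log(2^{B+1}B^{2d+1})\rceil,\qquad H=\ell=(2d+1)(D+2)s,$$
where $s=B^{O(1)}$ is chosen below. Let $Q=(-1,1)^d$, and let $\mathbb E_Q$ denote the uniform average on $Q$.

*Step 1: the uniform distribution.* Let $\phi=g(q_1,q_2)$, where $q_1,q_2$ are real polynomials of degree at most $D$ and $g$ is a complex Borel function with $|g|\le1$. We claim that for every $\tau\in\mathbb Z^d$,
$$|\mathbb E_Q[\phi E_\tau]|\le ds\prod_{j=1}^d\Big(\sqrt{C_0/s}+C_0/H+\mathbf 1[\tau_j=0]\Big).\tag{2}$$

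Write $e_{\tau_j}=\tilde e_j+\varepsilon_j$. If $\tau_j\ne0$, take $\tilde e_j$ from Proposition 5, so that $\|\varepsilon_j\|_2\le C_0/H$. If $\tau_j=0$, take $\tilde e_j=0$ and $\varepsilon_j=1$. Following Zhu & Ren (2027), expand
$$E_\tau=\sum_{A\subseteq\operatorname{supp}\tau}\ \prod_{j\in A}\tilde e_j\prod_{j\notin A}\varepsilon_j.$$
In the term indexed by $A$, fix the coordinates outside $A$. Apply Proposition 5 in the remaining ones, with $k=|A|$, $m=2$ and $n=\Delta=1$. The term contributes at most
$$ds\,(C_0/s)^{|A|/2}\prod_{j\notin A}\|\varepsilon_j\|_2.$$
This also holds trivially for $A=\emptyset$. Summing over $A$ proves (2).

*Step 2: an arbitrary density.* Put $\rho=\mu\cdot\mathbf 1[\mu\le B^d]$, so $\int\rho=\gamma$ and $\int\rho^2\le B^d$. For $t\in\{1,2\}$ define
$$\kappa_t(\theta)=\sup_{g,q}\Big|\int E_{t\theta}\;g(q)\,\rho\;d\mathbf x\Big|,$$
where $q$ is a real polynomial of degree at most $D$ and $g$ is a complex Borel function with $|g|\le1$.

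For each $\theta$ choose a function $\phi_\theta=g_\theta(q_\theta)$ that nearly attains the supremum and makes the integral real and nonnegative. Let $\theta,\theta'$ be independent and uniform on $\{1,\dots,s\}^d$. By Cauchy–Schwarz,
$$\Big|\mathbb E_\theta\int E_{t\theta}\phi_\theta\,\rho\Big|^2\le B^d\,2^d\ \mathbb E_{\theta,\theta'}\,\mathbb E_Q\big[E_{t(\theta-\theta')}\phi_\theta\overline{\phi_{\theta'}}\big].$$
Apply (2) to the right side. The factors in (2) are independent, and each has mean at most $C_1/\sqrt s$, with $C_1\geq 1$. Since $d\ge3$, we have $ds\le(2s^{1/3})^d$. Thus
$$(\mathbb E_\theta\kappa_t)^2\le(4C_1B\,s^{-1/6})^d\le B^{-6d}\qquad\text{for }s=\lceil(4C_1B^7)^6\rceil.$$
By Markov's inequality, $\kappa_1(\theta)+\kappa_2(\theta)\le2B^{-2d}$ for all but a fraction $B^{-d}$ of the $\theta$. Fix such a $\theta$.

*Step 3: networks.* Let $F=\sum_ic_ig_i(f_i)$. Replace each $f_i$ by the polynomial $q_i$ of Proposition 3, and call the result $\tilde F$. On $\mathbb B^d$,
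$$|F-\tilde F|\le B^d\,2^{B+1}Be^{-D/(2B)}\le B^{-d}.$$
Therefore
$$\int(G_\theta-F)^2\mu\ \ge\ \int G_\theta^2\rho-2\int G_\theta F\rho\ \ge\ \frac\gamma2-\frac{\kappa_2}2-2B^d\kappa_1-2B^{-d}\ \ge\ \frac\gamma2-6B^{-d}.$$
Finally, let $F\in\mathcal N_B$. Clipping $F$ to $[-1,1]$ does not increase its error, and it produces a depth-3 network of the form just treated, with one term. □

## B POLYNOMIAL APPROXIMATIONS AND FUNCTIONS OF POLYNOMIALS

The three propositions of this section are proved in Appendix D.

### B.1 APPROXIMATIONS TO AND BY SIGMOIDAL NETWORKS

The first proposition is the known polynomial approximation of sigmoids (Shalev-Shwartz et al., 2011; Deshpande et al., 2018), stated with arbitrary biases.

**Proposition 3.** *Let $B\ge1$ and $f\in\mathcal N_B$. For every integer $D\geq 1$ there is a real polynomial $q$ of degree at most $D$ with $|f-q|\le2^{B+1}Be^{-D/(2B)}$ on $\mathbb B^d$.*

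**Proposition 4.** *Let $k\le d$, let $\Pi:\mathbb R^d\to\mathbb R^k$ be linear with norm at most 1, let $\theta\in\{1,\dots,H\}^k$, and let $0<\delta<1$. On $\mathbb B^d$, the function $G_\theta(\Pi\mathbf x)$ is uniformly within $\delta$ of*

- *a depth-3 sigmoidal network with width and weights $\mathrm{poly}(d,H,1/\delta)$, and*
- *a depth-4 sigmoidal network of width $\mathrm{poly}(d,H,1/\delta)$ with no biases and all weight vectors of norm at most 1.*

### B.2 CORRELATION WITH FUNCTIONS OF POLYNOMIALS

We state the main estimate for curved pieces as well as cubes. Fix a linear map $\Pi:\mathbb R^d\to\mathbb R^k$. A *rational map of degree $\Delta$* has the form $\Phi=(P_1,\dots,P_d)/P_0$, where the $P_i$ are real polynomials of degree at most $\Delta$ and $P_0$ has no zero on the domain.

Let $\Phi$ be such a map, bounded on an open set $\Omega\subseteq\mathbb R^k$. Suppose $\Pi\Phi$ is a diffeomorphism from $\Omega$ onto an open cube $Q=I_1\times\dots\times I_k$. Let $\nu$ be the probability measure on $\Phi(\Omega)$ under which $\mathbf y=\Pi\mathbf x$ is uniform on $Q$. We call $\nu$ a *patch of degree $\Delta$ over $Q$*. The uniform distribution on a cube is a patch of degree 1, with $\Pi$ and $\Phi$ the identity.

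All $L_2$ norms on intervals and cubes refer to the uniform probability measure.

**Proposition 5.** *Fix integers $2\le s\le\ell\le H$. For each integer $t\ne0$ and each bounded open interval $I$ of length at least $1/H$ there is a function $\tilde e_{t,I}$ with $\|\tilde e_{t,I}-e_t\|_{L_2(I)}\le C_0/H$, such that the following holds.*

*Suppose $(2k+1)(D+2)s\le\ell$. Let $\nu$ be a patch of degree $\Delta$ over a cube $I_1\times\dots\times I_k$ of side at least $1/H$. Let*
$$F(\mathbf x)=\sum_{i=1}^ng_i\big(q_{i1}(\mathbf x),\dots,q_{im}(\mathbf x)\big),$$
*with real polynomials $q_{ij}$ of degree at most $D$ and locally bounded Borel functions $g_i:\mathbb R^m\to\mathbb C$. Then for all nonzero integers $t_1,\dots,t_k$,*
$$\Big|\mathbb E_\nu\Big[F\prod_{j=1}^k\tilde e_{t_j,I_j}(y_j)\Big]\Big|\le\sqrt{n\,(ks)^m}\ \Big(\frac{C_0\Delta}s\Big)^{k/2}\|F\|_{L_2(\nu)}.$$

The right side involves only the norm of the whole sum. Individual terms may be arbitrarily large and may cancel.

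## C $L_2$-SEPARATION ON MANIFOLDS AND WITH ARBITRARY WEIGHTS

Call a probability measure $\mu$ on $\mathbb B^d$ *$(\gamma,B)$-regular over $\Pi$* if $\mu\ge\sum_j\gamma_j\nu_j$ for countably many patches $\nu_j$ of degree at most $B$ and side at least $1/B$, with $\gamma_j\ge0$ and $\sum_j\gamma_j\ge\gamma$.

**Theorem 6.** *Let $2\le k\le d$ and $B\ge2$ be integers. There is $H\le(kB)^{O(1)}$ such that, for every linear $\Pi:\mathbb R^d\to\mathbb R^k$, the function $G(\mathbf x)=G_{(1,\dots,1)}(\Pi\mathbf x)$ satisfies*
$$\int(G-F)^2\,d\mu\ge\gamma\Big(\frac12-\frac1B\Big)$$
*for every $\mu$ that is $(\gamma,B)$-regular over $\Pi$ and every $F$ of either of the following kinds.*

*(a) $F=\sum_{i\le B^k}g_i(f_i)$, with $f_i\in\mathcal N_B$ and $2^B$-Lipschitz $g_i:\mathbb R\to\mathbb R$. This includes every $F\in\mathcal N_B$.*

*(b) $F=\sum_{i\le B^k}g_i(q_i)$, with polynomials $q_i$ of degree at most $B$ and locally bounded Borel $g_i:\mathbb R\to\mathbb R$. This includes every depth-2 network of width $B^k$ with such activations, whatever its weights.*

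*Proof.* It suffices to prove the bound $1/2-1/B$ on one patch $\nu$. Take
$$D=\lceil2B\log(2^{2B+3}B^{k+2})\rceil\ge B,\qquad s=C_2B^6,\qquad H=\ell=(2k+1)(D+2)s,$$
with $C_2$ a large integer. First let $F$ be as in (b), but allow degrees up to $D$. Since $ks\le(2\sqrt s)^k$, the factor in Proposition 5 is at most
$$(2C_0B^2/\sqrt s)^{k/2}\le1/(4B).$$
Since $H\ge ks$, we also have
$$\Big\|\prod_j\tilde e_{t,I_j}-E_{(t,\dots,t)}\Big\|_2\le(1+C_0/H)^k-1\le\frac1{4B}.$$
Thus $|\mathbb E_\nu[FE_{(t,\dots,t)}]|\le\|F\|_2/(2B)$ for $t=1,2$. Taking $t=2$ and $F=1$ gives $\|G\|_2^2\ge1/2-1/(4B)$. Taking $t=1$ then gives
$$\|G-F\|_2^2\ge\|G\|_2^2-\frac{\|F\|_2}B+\|F\|_2^2\ge\frac12-\frac1{2B}.$$
This proves (b).

In case (a), Proposition 3 replaces the $f_i$ by polynomials of degree at most $D$. This changes $F$ by at most $B^k\,2^B\,2^{B+1}Be^{-D/(2B)}\le1/(4B)$. The triangle inequality finishes the proof. □

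**Proposition 7.**

*(i) A density satisfying (U) is $(\alpha\gamma/\beta,\lceil2\sqrt d/r\rceil)$-regular over the identity.*

*(ii) The uniform measure on $\mathbb S^{d-1}$ is $(1-o(1),d^4)$-regular over the projection that deletes $x_d$.*

*(iii) Let $\Phi:[0,1]^k\to\mathbb B^d$ be rational of degree $\Delta$, and let $L\ge1$. Suppose its derivative $\Phi'$ is $L$-Lipschitz and has least singular value at least $1/L$ everywhere. For $0<\eta\le1/8$, the image of the uniform distribution under $\Phi$ is $(1-7\eta,\mathrm{poly}(d,\Delta,L,1/\eta))$-regular over some $\Pi$ of norm at most 1.*

*Proof.* (i) Take a grid of cubes of side $r/(2\sqrt d)$. By (1), on each cube that meets $C'$ the density is at least $\alpha/\beta$ times its average.

(ii) Stereographic projection parametrizes each hemisphere with degree 2. The density in the coordinates $\mathbf y$ is proportional to $(1-\|\mathbf y\|^2)^{-1/2}$. The set $\{|x_d|\ge1/d\}$ has mass $1-o(1)$. On a grid cube of side $d^{-4}$ that meets its projection, this density varies by a factor $1+O(d^{-3/2})$.

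(iii) Let $\Gamma$ be a $k\times d$ standard Gaussian matrix. Its restriction to a fixed tangent space is a square Gaussian matrix. With probability at least $1-\eta$, every column of that matrix is at distance at least $\eta/k$ from the span of the others. Its least singular value is then at least $\eta k^{-3/2}$. By Markov's inequality, some $\Gamma$ with $\|\Gamma\|\le2d$ has this singular value bound on a set of points $\mathbf z_0$ of measure at least $1-3\eta$.

Put $\Pi=\Gamma/(2d)$, $\Psi=\Pi\Phi$, $L_1=2dk^{3/2}L/\eta$ and $r_1=\eta/(kLL_1)$. At these points $\|\Psi'(\mathbf z_0)^{-1}\|\le L_1$. Discard those within $r_1$ of the boundary, which costs at most $\eta$.

On $\mathbb B(\mathbf z_0,r_1)$ we have $\|\Psi'(\mathbf z_0)^{-1}\Psi'-\mathrm{Id}\|\le\eta/k$. By the contraction proof of the inverse function theorem, $\Psi$ is a diffeomorphism on this ball and its image contains $\mathbb B(\Psi(\mathbf z_0),r_1/(2L_1))$. Its Jacobian varies there by a factor at most $e^{3\eta}$.

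Now take a grid of side $r_1/(4L_1\sqrt k)$. For almost every remaining $\mathbf z_0$, the point $\Psi(\mathbf z_0)$ lies in an open grid cube $Q$, and the component of $\Psi^{-1}(Q)$ through $\mathbf z_0$ maps diffeomorphically onto $Q$. Distinct components are disjoint. They give patches of total weight at least $e^{-3\eta}(1-4\eta)\ge1-7\eta$. □

In case (iii) with $k\ge2$ and $\Delta,L\le\mathrm{poly}(d)$, take $\eta=1/d$ and a large enough polynomial $B\ge d$. Theorem 6(b) and Proposition 4 give a depth-3 sigmoidal network of polynomial width and weights on which every depth-2 network of width $d^k$ has squared error at least $1/2-o(1)$.

## D PROOFS OF THE APPROXIMATION AND CORRELATION BOUNDS

**Proof of Proposition 3**

*Proof.* For $0\le w\le B$ and real $b$, the function $z\mapsto\sigma(wz+b)$ is analytic and has modulus at most 1 on $|\operatorname{Im}z|\le\pi/(2B)$, because $\operatorname{Re}e^{-wz-b}\ge0$ there. This strip contains the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho=1+1/B$.

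Bernstein's theorem (Trefethen, 2013, Theorem 8.2) says that a function analytic and bounded by 1 in this ellipse is within $2\varrho^{-D}/(\varrho-1)$ on $[-1,1]$ of its degree-$D$ Chebyshev truncation. This error is at most $2Be^{-D/(2B)}$. Apply this to each neuron and sum. □

**Proof of Proposition 4**

*Proof.* We use the standard staircase construction. Let $f$ be $L$-Lipschitz on an interval with knots $t_0<t_1<\cdots$ at spacing $h$. Since $|\sigma(u)-\mathbf 1[u\ge0]|\le e^{-|u|}$, the network
$$f(t_0)+\sum_{i\ge1}\big(f(t_i)-f(t_{i-1})\big)\,\sigma\big((t-t_i)/h\big)$$
is within $Lh+2Lh/(1-e^{-1})\le5Lh$ of $f$.

In this way approximate $\{H^8u\}^2$ on $[-1,1]$ to within $\delta/(4\pi kH^{18})$, and $\sin(\pi H^{17}u)$ on $[-kH,kH]$ to within $\delta/4$. Composition gives a depth-3 network with error at most $\delta/2$. Its width, weights and global Lipschitz constant are polynomial.

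Next prepend a layer with neurons $\sigma(\eta x_j)$, and use
$$\Big|\frac4\eta\Big(\sigma(\eta x_j)-\frac12\Big)-x_j\Big|\le\frac{\eta^2}{12}.$$
An inverse polynomial $\eta\le1$ adds at most $\delta/2$ to the error. Absorb all biases by adding a neuron $\sigma(0)=1/2$ to each hidden layer.

Finally, replace each hidden neuron by $c$ copies and divide its outgoing weights by $c$. The function is unchanged, and the norm of every weight vector after the first layer is divided by $\sqrt c$. A polynomial $c$ makes all norms at most 1. □

**Proof of Proposition 5**

We attach to $F$ a matrix whose trace is the correlation to be bounded. Lemma 8 controls its trace and its Frobenius norm $\|\cdot\|_{\mathrm F}$. Lemma 9 controls its rank.

Let $U=\ell s$. Call an operator in one variable *admissible* if it has the form $\psi\mapsto\Lambda(d/dy)(L\psi)$ for polynomials with $\deg\Lambda<s$ and $\deg L<\ell$.

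**Lemma 8.** *For $t$ and $I$ as in Proposition 5, there are admissible operators $A_1,\dots,A_U$ and functions $\psi_1,\dots,\psi_U\in C_c^\infty(I)$ such that the matrix $\mathcal K(y)=\big((A_u\psi_v)(y)\big)_{u,v}$ satisfies*
$$\big\|U^{-1}\operatorname{tr}\mathcal K-e_t\big\|_2=O(1/H),\qquad\big\|\mathbb E_I[f\mathcal K]\big\|_{\mathrm F}=O(\sqrt U)\,\|f\|_2\quad\text{for all }f\in L_2(I).$$

*Proof.* *Polynomials.* Let $L_a$ $(a<\ell)$ and $\Lambda_b$ $(b<s)$ be the orthonormal Legendre polynomials on $I$ and on $[-1/2,1/2]$. For $u=(a,b)$ put $p_u(y,\xi)=L_a(y)\Lambda_b(\xi)$, and let $\mathbf p=(p_u)_u\in\mathbb R^U$. Each factor is bounded by $\sqrt{2H}$. Markov's inequality for polynomials gives, on $I\times[-1/2,1/2]$,
$$|\partial_y^j\partial_\xi^lp_u|\le2H(2H^3)^{j+l}.\tag{3}$$

On this rectangle we also have
$$\|\mathbf p\|^2\ge U/64.\tag{4}$$
To see this, rescale $I$ to $[-1,1]$. The sum $\sum_{a<\ell}L_a(y)^2$ is the maximum of $q(y)^2/\|q\|_2^2$ over $\deg q<\ell$. The uniform density is at most $\pi/2$ times the Chebyshev density. So at $y=\cos\varphi$ the sum is at least
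$$\frac2\pi\Big(1+2\sum_{a=1}^{\ell-1}\cos^2a\varphi\Big)\ge\frac2\pi\Big(1+\frac7{16}\Big\lfloor\frac{\ell-1}2\Big\rfloor\Big)\ge\frac\ell8,$$
where we used $\cos^2x+\cos^22x\ge7/16$. Likewise $\sum_{b<s}\Lambda_b^2\ge s/8$, which proves (4).

*Subdivision.* A *cell* is an interval of length $H^{-8}$ that is centered at a point of $H^{-8}\mathbb Z$ and contained in $I$. Cells cover all but a fraction $2H^{-7}$ of $I$. Cut each cell into $|t|H^9$ intervals $S$ of length $h=H^{-17}/|t|$. Let $y_S$ be the midpoint of $S$, and put
$$\xi_S=\{H^8y_S\},\qquad\mathbf p_S=\mathbf p(y_S,\xi_S),\qquad\omega=h/|I|.$$

Associate to $S$ the product of its cell with its image under $y\mapsto\{H^8y\}$. These rectangles have disjoint interiors and relative area $\omega$ in $I\times[-1/2,1/2]$. They have sides at most $H^{-8}$ and cover all but a fraction $2H^{-7}$ of the area. Thus $\sum_S\omega\,\mathbf p_S\mathbf p_S^{\mathsf T}$ is a Riemann sum for the Gram matrix of the $p_u$, which is the identity. By (3), each entry is off by $O(H^{-3})$. Since $U\le H^2$,
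$$\Big\|\sum_S\omega\,\mathbf p_S\mathbf p_S^{\mathsf T}\Big\|_{\mathrm{op}}=O(1).\tag{5}$$

*Local waves.* Put $\lambda=2\pi tH^{25}$ and $w_S(y)=e_t(y_S)\,e^{i\lambda\xi_S(y-y_S)}$. The phase of $e_t$ is quadratic on each cell, and that of $w_S$ is its tangent at $y_S$. Hence on $S$,
$$|e_t-w_S|\le\pi|t|H^{33}h^2/4\le1/H.\tag{6}$$

Choose a smooth cutoff $0\le\chi_S\le1$, compactly supported inside $S$, that equals 1 outside a fraction $2H^{-2}$ of $S$ and satisfies $|\chi_S^{(l)}|\le(4H^3/h)^l$ for $l\le H$. To construct it, shrink $S$ by $h/(2H^2)$ at each end. Then convolve the indicator with $H$ copies of a smooth even probability density that is supported inside an interval of length $h/H^3$ and whose derivative has $L_1$ norm at most $4H^3/h$.

Let $\mathcal D=(i\lambda)^{-1}d/dy$. For $u=(a,b)$ define $A_u\psi=\Lambda_b(\mathcal D)(L_a\psi)$. Since $(\mathcal D-\xi_S)(w_S\psi)=w_S\,\mathcal D\psi$, Taylor expansion of $L_a$ and $\Lambda_b$ gives
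$$A_u(\chi_Sw_S)=w_S\sum_{j<\ell,\ l<s}\frac{\partial_y^j\partial_\xi^lp_u(y_S,\xi_S)}{j!\,l!}\ \mathcal D^l\big((y-y_S)^j\chi_S\big).$$
By the Leibniz rule and $|\lambda|h=2\pi H^8$, the last factor has modulus at most $h^j\big(5H^3/(|\lambda|h)\big)^l\le h^jH^{-5l}$. By (3), the terms with $(j,l)\ne(0,0)$ sum to at most
$$2H\big(\exp(2H^{-14}+2H^{-2})-1\big)=O(1/H).$$
So on $S$,
$$\big(A_u(\chi_Sw_S)\big)_u=\chi_Sw_S\,\mathbf p_S+\mathbf r_S(y),\qquad\|\mathbf r_S(y)\|=O(\sqrt U/H).$$

*The matrix.* Define
$$\psi_v=\sum_S\frac{U\,(\mathbf p_S)_v}{\|\mathbf p_S\|^2}\ \chi_Sw_S.$$
Then $\mathcal K$ vanishes outside the cells, and on $S$ it equals $\mathcal K^0+\mathcal K^1$, where
$$\mathcal K^0=U\chi_Sw_S\,\frac{\mathbf p_S\mathbf p_S^{\mathsf T}}{\|\mathbf p_S\|^2},\qquad\mathcal K^1=U\,\frac{\mathbf r_S\,\mathbf p_S^{\mathsf T}}{\|\mathbf p_S\|^2}.$$
By (4), both $|\operatorname{tr}\mathcal K^1|$ and $\|\mathcal K^1\|_{\mathrm F}$ are $O(U/H)$ pointwise. Also $U^{-1}\operatorname{tr}\mathcal K^0=\chi_Sw_S$. This has modulus at most 1, and by (6) it is within $1/H$ of $e_t$ outside a fraction $O(H^{-2})$ of $I$. The first claim follows.

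For the second claim, $\mathcal K^1$ contributes $O(\sqrt U)\|f\|_2$ because $U/H\le\sqrt U$. To treat $\mathcal K^0$, let $f_S$ be the average of $f\chi_Sw_S$ over $S$, so that $\sum_S\omega|f_S|^2\le\|f\|_2^2$. For any matrix $Z$ with $\|Z\|_{\mathrm F}=1$, (4) and (5) give
$$\big|\operatorname{tr}\big(Z\,\mathbb E_I[f\mathcal K^0]\big)\big|\le\sum_S\omega|f_S|\,\frac{U\|Z\mathbf p_S\|}{\|\mathbf p_S\|}\le8\sqrt U\,\|f\|_2\Big(\sum_S\omega\|Z\mathbf p_S\|^2\Big)^{1/2}=O(\sqrt U)\,\|f\|_2.\qquad\square$$

Define $\tilde e_{t,I}=U^{-1}\operatorname{tr}\mathcal K$. Let $\mathcal K_j$ be the matrix for $(t_j,I_j)$, and form the $U^k\times U^k$ matrix
$$\mathcal M(F)=\mathbb E_\nu\big[F\cdot\mathcal K_1(y_1)\otimes\dots\otimes\mathcal K_k(y_k)\big].$$
The next lemma is Kayal's dimension count, carried out on a patch and for arbitrary outer functions.

**Lemma 9.** *Under the hypotheses of Proposition 5, $\operatorname{rank}\mathcal M(F)\le n\,(ks)^m(9\Delta\ell)^k$.*

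*Proof.* Rank is subadditive, so we may assume $F=g(\mathbf q)$ with $\mathbf q=(q_1,\dots,q_m)$. On the patch, both $\mathbf z\in\Omega$ and $\mathbf y=\Pi\Phi(\mathbf z)$ are coordinates.

We first track degrees under differentiation in $\mathbf y$. We have $\partial\mathbf y/\partial\mathbf z=J/P_0^2$, where the entries of $J$ are polynomials of degree at most $2\Delta$. Put $R=P_0\det J$ and $c=(2k+1)\Delta$. Then $R$ has degree at most $c$ and no zero on $\Omega$. Let
$$\mathcal R_a=\{p(\mathbf z)/R^a:\deg p\le ca\}.$$
These spaces increase with $a$. They satisfy $\mathcal R_a\mathcal R_b\subseteq\mathcal R_{a+b}$ and $\partial_{z_j}\mathcal R_a\subseteq\mathcal R_{a+1}$. The coordinates $x_i=P_i\det J/R$ lie in $\mathcal R_1$, and so do the entries of $\partial\mathbf z/\partial\mathbf y=P_0^3\operatorname{adj}(J)/R$. Hence $q_i\in\mathcal R_D$ and $\partial_{y_j}\mathcal R_a\subseteq\mathcal R_{a+2}$.

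By the chain rule and induction, for smooth $g$ and any multi-index $\mathbf a$,
$$\partial_{\mathbf y}^{\mathbf a}\big[g(\mathbf q)\big]=\sum_{|\mathbf b|\le|\mathbf a|}(\partial^{\mathbf b}g)(\mathbf q)\ \zeta_{\mathbf a\mathbf b},\qquad\zeta_{\mathbf a\mathbf b}\in\mathcal R_{|\mathbf a|(D+2)},$$
where the $\zeta_{\mathbf a\mathbf b}$ do not depend on $g$. Set $\zeta_{\mathbf a\mathbf b}=0$ for $|\mathbf b|>|\mathbf a|$.

The entries of $\mathcal M(F)$ are $\mathbb E_Q[F\cdot A_{\mathbf u}\psi_{\mathbf v}]$, where $A_{\mathbf u}$ and $\psi_{\mathbf v}$ are tensor products of the objects in Lemma 8. Take $\mathbf c\in\mathbb C^{U^k}$. The $\psi_{\mathbf v}$ have compact support, so for smooth $g$ integration by parts gives
$$\big(\mathbf c^{\mathsf T}\mathcal M(F)\big)_{\mathbf v}=\mathbb E_Q\Big[\psi_{\mathbf v}\sum_{|\mathbf a|\le k(s-1)}T_{\mathbf a}(\mathbf y)\,\partial_{\mathbf y}^{\mathbf a}F\Big].$$
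Here the $T_{\mathbf a}$ are polynomials of degree at most $k\ell$ that depend linearly on $\mathbf c$. This expression vanishes for all $\mathbf v$ and all smooth $g$ provided that
$$\sum_{\mathbf a}T_{\mathbf a}\,\zeta_{\mathbf a\mathbf b}=0\qquad\text{for every }\mathbf b\in\mathbb N^m\text{ with }|\mathbf b|\le k(s-1).\tag{7}$$

There are at most $(ks)^m$ such $\mathbf b$. After multiplication by $P_0^{k\ell}R^{ks(D+2)}$, each left side in (7) is a polynomial in $\mathbf z$ of degree at most
$$\Delta k\ell+(2k+1)\Delta ks(D+2)\le2\Delta k\ell.$$
Such a polynomial has at most $\binom{2\Delta k\ell+k}k\le(e(2\Delta\ell+1))^k\le(9\Delta\ell)^k$ coefficients. So the solutions $\mathbf c$ of (7) form a subspace of codimension at most $(ks)^m(9\Delta\ell)^k$.

It remains to drop the smoothness of $g$. For a solution $\mathbf c$ and any $\mathbf v$, push the complex measure $\sum_{\mathbf u}c_{\mathbf u}A_{\mathbf u}\psi_{\mathbf v}\,d\mathbf y$ forward under $\mathbf q$. The result has compact support and annihilates all smooth functions, so it is zero. Hence $\mathbf c^{\mathsf T}\mathcal M(g(\mathbf q))=0$ for every locally bounded Borel $g$. □

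*Proof of Proposition 5.* The estimate on $\tilde e_{t,I}$ is the first claim of Lemma 8. The map $F\mapsto\mathcal M(F)$ is the tensor product of $k$ operators between Hilbert spaces, and by the second claim each has norm $O(\sqrt U)$. Thus $\|\mathcal M(F)\|_{\mathrm F}\le O(\sqrt U)^k\|F\|_2$.

Every square matrix satisfies $|\operatorname{tr}\mathcal M|\le\sqrt{\operatorname{rank}\mathcal M}\,\|\mathcal M\|_{\mathrm F}$. With Lemma 9 and $U=\ell s$, we obtain
$$\Big|\mathbb E_\nu\Big[F\prod_j\tilde e_{t_j,I_j}\Big]\Big|=\frac{|\operatorname{tr}\mathcal M(F)|}{U^k}\le\sqrt{n(ks)^m}\ \Big(\frac{O(1)\cdot9\Delta\ell}{\ell s}\Big)^{k/2}\|F\|_2.\qquad\square$$

## E OTHER RELATED WORK

Telgarsky (2016) separates depths that are far apart, using sawtooth functions with exponentially many oscillations. Venturi et al. (2022) extend the Fourier method of Eldan & Shamir to non-radial targets under heavy-tailed product distributions.

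Vardi & Shamir (2020) show, under regularity assumptions, that separating ReLU networks of a depth at least 4 from a larger constant depth would imply major lower bounds for threshold circuits. Their barrier does not cover lower bounds against depth 3. For Boolean inputs, Li et al. (2026) prove that an explicit function of $d$ bits needs about $d^{3/2}$ gates in depth-3 sigmoidal circuits with polynomial weights. Our proofs use real inputs and an affine output, and give no bound in that model.

Sums $\sum_ig_i(q_i(\mathbf x))$ are instances of the linear superpositions studied by Vitushkin & Henkin (1967) in connection with Hilbert's thirteenth problem. Proposition 5 bounds their approximation power with explicit dependence on the dimension, uniformly over the inner polynomials. The averaging over targets in Appendix A is a variant of the second-moment argument for statistical queries (Blum et al., 1994), in which the test function may depend on the target.
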